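# Hidden regularity of biharmonic functions in spectral Barron spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a solution of the biharmonic equation must be if it belongs to a spectral Barron space. On a strongly convex domain in $\mathbb R^d$, we show that a biharmonic function in $\mathcal B^s$ lies in $H^{s+(d+1)/4}$, and that this exponent is sharp. Two consequences follow. First, the linear widths of the set of such functions have exact order $N^{-1/4-(2s+1)/(2d-2)}$, and on the ball the rate $N^{-1/4}$ holds with an absolute constant. Second, the mixed residual loss for the clamped problem is coercive on shallow $\mathrm{ReLU}^3$ networks with the sharp exponent $(d+14)/(d+20)$, which tends to one as the dimension grows.

## 1. Introduction

Barron spaces are a standard setting for the analysis of neural network solvers for partial differential equations (PDEs) in high dimensions. A shallow network with $m$ neurons approximates a Barron function at the rate $m^{-1/2}$. A fixed linear space of dimension $N$ achieves only $N^{-O(1/d)}$ on the unit ball of such a space [3, 15]. This gap is the usual argument for using networks when the solution is a Barron function.

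Whether the solution is a Barron function is a separate question. On $\mathbb R^d$, elliptic regularity holds in the spectral Barron scale [6, 7]. On domains, harmonic functions with ReLU Barron boundary values need not be Barron functions [8, 18, 19]. For the clamped biharmonic problem, Bai, Gai and Lu [2] obtain a solution in $\mathcal B^{4+s}(\Omega)$ from data
$$(f,g,h)\in H^k(\Omega)\times H^{k+7/2}(\partial\Omega)\times H^{k+5/2}(\partial\Omega),\qquad k>s+d/2 .$$
They then analyze the mixed residual method (MIM) of [12] for Barron solutions; see also [1]. Their condition on $k$ comes from a Sobolev embedding. A general element of $\mathcal B^s$ has only $s$ Sobolev derivatives, so one might expect the growth of $k$ with $d$ to be an artifact of the proof.

In this work, we show that growth in $d$ is necessary. On a strongly convex domain with a smooth source, every solution in $\mathcal B^{4+s}(\Omega)$ has data in the above space with $k=s+(d+1)/4$. The same holds near some boundary point of every smooth bounded domain. Whereas [8, 18, 19] exhibit particular solutions outside a Barron space, this is a sharp constraint on all solutions inside one. We have not found such a result in the literature, even for the Laplacian.

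On strongly convex domains the extra smoothness has two effects. The lower bound for linear methods fails on the set of Barron solutions with a given source. In addition, the coercivity exponent $1/2$ of [2, Lemma 3.4] improves to $(d+14)/(d+20)$. Thus the known weakness of $L^2$ boundary penalties [13] costs almost nothing in the rate when $d$ is large.

The proof combines the Fourier decay of curved boundaries with a quadratic form that vanishes on parallel frequencies. Such null forms are familiar from wave equations [10]. The closest precedent we know for the dimension-dependent gain is the differentiability of radial functions in the Wiener algebra, which underlies Schwartz's counterexample to spectral synthesis [14].

Section 2 states the results. Section 3 proves the regularity theorem, Section 4 treats linear approximation, and Section 5 treats MIM. Appendix A proves that the coercivity exponent is optimal.

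## 2. Set-up and Main results

Throughout, $d\ge2$, and $\Omega\subset(-1,1)^d$ is a domain with $C^\infty$ boundary $\Gamma$ and outward normal $\boldsymbol n$. A convex $\Omega$ is *strongly convex* if all principal curvatures are positive. It is of *finite type* if no line has contact of infinite order with $\Gamma$.

We write $\|\cdot\|$ and $\|\cdot\|_\Gamma$ for the $L^2$ norms on $\Omega$ and $\Gamma$. For real $r$, the space $H^r(\Omega)$ is defined by restriction from $\mathbb R^d$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $\Omega$ and fixed parameters. Functions may be complex valued, except for the unknowns and data of MIM.

### 2.1. Set-up of PDEs and MIM

The clamped problem is
$$\Delta^2u=f\ \text{ in }\Omega,\qquad u=g,\quad \partial_{\boldsymbol n}u=h\ \text{ on }\Gamma. \tag{2.1}$$
For a fixed $\lambda>0$, MIM approximates $(u,\Delta u)$ by a pair $\boldsymbol u=(\varphi_0,\varphi_1)$ using the loss
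$$\mathcal L(\boldsymbol u)=\|\Delta\varphi_1-f\|^2+\|\Delta\varphi_0-\varphi_1\|^2+\lambda\|\varphi_0-g\|_\Gamma^2+\lambda\|\partial_{\boldsymbol n}\varphi_0-h\|_\Gamma^2 .$$
The empirical loss $\mathcal L_n$ is its unbiased Monte Carlo estimate from $n$ independent uniform points in $\Omega$ and $n$ on $\Gamma$. We write $\mathfrak B(\boldsymbol u)$ for $\mathcal L(\boldsymbol u)$ with zero data. As in [2], errors are measured by
$$\|\boldsymbol u\|_Z^2=\|\varphi_0\|_{H^1(\Omega)}^2+\|\Delta\varphi_0\|^2+\|\varphi_1\|^2+\|\Delta\varphi_1\|^2 .$$

### 2.2. Barron spaces and neural networks

We normalize the Fourier transform by $u(x)=\int e^{i\xi\cdot x}\hat u(\xi)\,d\xi$ and put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The spectral Barron norm $\|u\|_{\mathcal B^s(\Omega)}$ is the infimum of $\int\langle\xi\rangle^s|\hat v|\,d\xi$ over all extensions $v$ of $u$ to $\mathbb R^d$.

With $\sigma_3(z)=\max(z,0)^3$, the network class is
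$$\mathcal F_m(B)=\Big\{\sum_{i=1}^m c_i\,\sigma_3(\omega_i\cdot x+t_i):\ |\omega_i|_1=1,\ |t_i|\le1,\ c_i\in\mathbb R,\ \sum_i|c_i|\le B\Big\}.$$
Let $\|\varphi\|_{\mathcal K}$ be the least total variation of a measure $\mu$ on these parameters such that $\varphi=\int\sigma_3(\omega\cdot x+t)\,d\mu$ on $\Omega$. Taylor's formula and the identity $z^3=\sigma_3(z)-\sigma_3(-z)$ give, for $|\omega|_1=1$,
$$\|F(\omega\cdot x)\|_{\mathcal K}\lesssim\|F\|_{C^3[-1,1]}+\|F^{(4)}\|_{L^1(-1,1)},\qquad\text{and hence}\qquad \|\varphi\|_{\mathcal K}\lesssim\|\varphi\|_{\mathcal B^4(\Omega)}. \tag{2.2}$$
Maurey's sampling lemma [3, Lemma 1] gives
$$\inf_{\varphi_m\in\mathcal F_m(B)}\|\varphi-\varphi_m\|_{H^2(\Omega)}\lesssim Bm^{-1/2}\qquad\text{for real $\varphi$ with }\|\varphi\|_{\mathcal K}\le B. \tag{2.3}$$

### 2.3. Main results

For $|\omega|=1$, define the depth below the supporting hyperplane and the largest cap volume by
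$$t_\omega(x)=\sup_{y\in\Omega}\omega\cdot y-\omega\cdot x,\qquad V(\delta)=\sup_{|\omega|=1}\big|\{x\in\Omega:t_\omega(x)<\delta\}\big|.$$
We ask for which $\gamma>0$ the estimate
$$\|u\|_{H^{s+\gamma}(\Omega)}\lesssim\|u\|_{\mathcal B^s(\Omega)}+\|\Delta^2u\|_{H^{s+\gamma-4}(\Omega)} \tag{2.4}$$
holds whenever the right side is finite. No boundary condition is imposed.

**Theorem 2.1.** *Let $s\ge0$.*

*(i) Suppose that at least $\kappa\geq 0$ principal curvatures are nonzero at $x_0\in\Gamma$, and let $\gamma=(\kappa+2)/4$. Then (2.4) holds with $\zeta u$ in place of $u$ on the left, for a smooth cutoff $\zeta$ equal to one near $x_0$. If the assumption holds on all of $\Gamma$, no cutoff is needed. In particular, (2.4) holds on strongly convex domains with $\gamma=(d+1)/4$.*

*(ii) For every $\Omega$ and every $\gamma>(d+1)/4$, (2.4) fails, even for harmonic functions.*

*(iii) If $\Omega$ is convex and of finite type, then (2.4) holds if and only if $V(\delta)=O(\delta^{2\gamma})$ as $\delta\to0$.*

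The trace theorem now gives a converse to [2, Theorem 2.1]. If $\Omega$ is strongly convex, $k=s+(d+1)/4$ and $f\in H^k(\Omega)$, then a solution of (2.1) satisfies
$$u\in\mathcal B^{4+s}(\Omega)\quad\Longrightarrow\quad(g,h)\in H^{k+7/2}(\Gamma)\times H^{k+5/2}(\Gamma).$$
On any $\Omega$, this conclusion holds near a point where an enclosing sphere touches $\Gamma$, because $\kappa=d-1$ there.

Next, consider the set of biharmonic Barron functions and its Kolmogorov widths:
$$\mathcal U^s(\Omega)=\{u:\Delta^2u=0,\ \|u\|_{\mathcal B^s(\Omega)}\le1\},\qquad d_N(\mathcal U)=\inf_{\dim Y\le N}\ \sup_{u\in\mathcal U}\ \inf_{v\in Y}\|u-v\|.$$

**Theorem 2.2.** *Let $s\ge2$. Then*
$$d_N(\mathcal U^s(\Omega))\asymp\begin{cases}N^{-\frac14-\frac{2s+1}{2(d-1)}}&\text{if $\Omega$ is strongly convex},\\[3pt] N^{-\frac{2s+1}{2(d-1)}}&\text{if $\Gamma$ contains an open piece of a supporting hyperplane}.\end{cases}$$
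*Both rates are attained by approximations that depend linearly on $(g,h)$. The first rate is a lower bound for every $\Omega$.*

For a fixed source $f$, the solutions of Barron norm at most one lie in a translate of $2\,\mathcal U^s(\Omega)$, so the upper bounds apply to them too.

On the unit ball $\mathbb B$ we can also remove the dimension from the constant. Write $\|v\|_*=|\mathbb B|^{-1/2}\|v\|_{L^2(\mathbb B)}$. Let $T_Nw$ be the Taylor polynomial of $w$ at $0$ of the largest degree $j$ with $\binom{j+d}{d}\le N$.

**Theorem 2.3.** *Let $w(x)=\int F_\vartheta(\omega_\vartheta\cdot x)\,d\mu(\vartheta)$ on $\mathbb B$, where $|\omega_\vartheta|=1$, $|F_\vartheta|\le1$, the maps $\vartheta\mapsto\omega_\vartheta$ and $(\vartheta,z)\mapsto F_\vartheta(z)$ are measurable, and $\mu$ has total variation $\|\mu\|<\infty$. If $w$ is harmonic, with homogeneous expansion $w=\sum_jw_j$, then*
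$$\sum_{j\ge0}\binom{j+d/2}{j}\|w_j\|_*^2\le\|\mu\|^2,\qquad\|w-T_Nw\|_*\le N^{-1/4}\|\mu\|. \tag{2.5}$$
*Moreover, $d_{2N}(\mathcal U^2(\mathbb B))\le|\mathbb B|^{1/2}N^{-1/4}$ for all $d\ge2$ and $N\ge1$.*

The profiles $F_\vartheta$ are arbitrary, so (2.5) covers $\mathcal B^0$ as well as sigmoidal and $\mathrm{ReLU}^k$ networks of infinite width. By Theorem 2.2, the exponent $1/4$ cannot be replaced by a larger one independent of $d$.

Our last result concerns MIM. Put
$$\theta=\frac{d+14}{d+20}.$$

**Theorem 2.4.** *(i) If $\Omega$ is strongly convex and $\|\varphi_0\|_{\mathcal K},\|\varphi_1\|_{\mathcal K}\le B$, then*
$$\|\boldsymbol u\|_Z^2\lesssim B^{2-2\theta}\,\mathfrak B(\boldsymbol u)^\theta .$$

*(ii) For any $\Omega$, if $\|\boldsymbol u\|_Z^2\lesssim\mathfrak B(\boldsymbol u)^{\theta'}$ on $\mathcal F_m(1)^2$ uniformly in $m$, then $\theta'\le\theta$.*

*(iii) Let $\Omega$ be strongly convex, let $u^*\in\mathcal B^6(\Omega)$ solve (2.1), and let $B=c\|u^*\|_{\mathcal B^6(\Omega)}$ with $c$ sufficiently large. If $\boldsymbol u_{m,n}$ minimizes $\mathcal L_n$ over $\mathcal F_m(B)^2$ and $n\ge2$, then*
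$$\mathbb E\,\|\boldsymbol u_{m,n}-(u^*,\Delta u^*)\|_Z^2\lesssim B^2\Big(\frac1m+\frac{\log^3n}{n}\Big)^{\theta}.$$

The corresponding rate in [2, Theorem 2.2] is $m^{-1/2-1/(3d)}+n^{-1/4}$. The bound on the loss used in (iii) comes from [16]; the new ingredient is the exponent $\theta$.

## 3. Hidden regularity

In this section, we bound Sobolev norms by a null form and then estimate that form in Fourier variables.

### 3.1. A null form

For a polynomial $q(\xi,\eta)$, set
$$q[U,W](x)=q(\partial_x,\partial_y)\,U(x)W(y)\big|_{y=x}.$$
Let $\alpha\in[0,\pi]$ be the angle between $\xi$ and $\eta$, and let $\nabla^L$ denote the full tensor of derivatives of order $L$.

**Lemma 3.1.** *Let $\ell\in\{1,2\}$ and let $L\ge4$ be even. There is a real polynomial $q$, homogeneous of degree $L$ in each variable, such that*
$$|q(\xi,\eta)|\lesssim|\xi|^L|\eta|^L\sin^{L-2}\alpha \tag{3.1}$$
*and, pointwise for every smooth $U$,*
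$$|\nabla^LU|^2\le\operatorname{Re}q[U,\bar U]+C\,|\nabla^{L-2\ell}\Delta^\ell U|^2. \tag{3.2}$$

*Proof.* Put $M=L/2$, $P=|\xi|^2|\eta|^2$ and $G=(\xi\cdot\eta)^2-P=-P\sin^2\alpha$. Define
$$q=\sum_{j=0}^{\ell-1}\binom MjP^jG^{M-j}.$$
Then (3.1) is immediate. By the binomial theorem, $(\xi\cdot\eta)^L=q+P^\ell\tilde q$, where $\tilde q$ is homogeneous of degree $L-2\ell$ in each variable. Hence
$$|\nabla^LU|^2=q[U,\bar U]+\tilde q[\Delta^\ell U,\Delta^\ell\bar U],$$
which gives (3.2). ∎

To reach other orders of smoothness, we use mollifiers that only see $\Omega$. Given $x_0\in\overline\Omega$, choose a small ball $O$ centered at $x_0$, an open ball $D$ and $\delta_0\in(0,1]$ such that
$$x-\delta z\in\Omega\qquad\text{for }x\in O\cap\Omega,\ z\in D,\ 0<\delta\le\delta_0.$$
For $x_0\in\Gamma$, a small ball $D$ around $\boldsymbol n(x_0)$ works. For $x_0\in\Omega$, we take $\overline O\subset\Omega$. If $\psi\in C_c^\infty(D)$ and $\psi_\delta=\delta^{-d}\psi(\cdot/\delta)$, then the values of $\psi_\delta*u$ on $O\cap\Omega$ depend only on $u|_\Omega$.

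Fix nonnegative $\zeta,a\in C_c^\infty(O)$ with $\zeta=1$ near $x_0$ and $a=1$ on $\operatorname{supp}\zeta$. Put
$$Q(U)=\Big|\int_\Omega a\,q[U,\bar U]\,dx\Big|.$$

**Lemma 3.2.** *Let $0<r<L$. There is a finite set $\mathcal S$ of real functions in $C_c^\infty(D)$ such that, for all $u\in C(\mathbb R^d)$ and $0<\tau\le\delta_0$,*
$$\|\zeta u\|_{H^r(\Omega)}^2\lesssim\tau^{-2r}\|u\|^2+\|\Delta^\ell u\|_{H^{r-2\ell}(\Omega)}^2+\sum_{\psi\in\mathcal S}\int_0^\tau\delta^{2L-2r}\,Q(\psi_\delta*u)\,\frac{d\delta}{\delta}.$$

*Proof.* Choose a real $\phi\in C_c^\infty(D)$ with $\int\phi=1$, and let $\phi^*=\sum_{|\beta|<L}\partial^\beta(z^\beta\phi)/\beta!$. Sobolev's integral representation reads
$$u=\phi^*_\tau*u+\int_0^\tau u_\delta\,\frac{d\delta}{\delta},\qquad u_\delta=\delta^L\sum_{|\beta|=L}\frac{L}{\beta!}\,\partial^\beta\big((z^\beta\phi)_\delta*u\big).$$
Indeed, differentiation gives the telescoping identity $-\delta\,\partial_\delta(\phi_\delta^**u)=u_\delta$, and $\phi^*_\delta*u\to u$ locally uniformly because $\int\phi^*=1$.

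In the first term we may replace $u$ by $1_\Omega u$ on $O\cap\Omega$. Therefore $\|\zeta(\phi_\tau^**u)\|_{H^r(\Omega)}\lesssim\tau^{-r}\|u\|$.

Let $\mathcal S=\{\partial^{\beta'}(z^\beta\phi):|\beta|=L,\ |\beta'|\le L\}$. Placing the additional derivatives on the kernel gives
$$\|\zeta u_\delta\|^2+\delta^{2L}\|\zeta u_\delta\|_{H^L(\Omega)}^2\lesssim\delta^{2L}\sum_{\psi\in\mathcal S}\int_\Omega a\,|\nabla^L(\psi_\delta*u)|^2\,dx.$$
Since $H^r(\Omega)=(L^2(\Omega),H^L(\Omega))_{r/L,2}$, the $J$-method of interpolation [4, Chapter 3] yields
$$\Big\|\int_0^\tau\zeta u_\delta\frac{d\delta}\delta\Big\|_{H^r(\Omega)}^2\lesssim\sum_{\psi\in\mathcal S}\int_0^\tau\delta^{2L-2r}\int_\Omega a\,|\nabla^L(\psi_\delta*u)|^2\,dx\,\frac{d\delta}\delta.$$

Now apply (3.2). Its first term produces $Q(\psi_\delta*u)$. For the second, let $F\in H^{r-2\ell}(\mathbb R^d)$ extend $(\Delta^\ell u)|_\Omega$. Then $\Delta^\ell(\psi_\delta*u)=\psi_\delta*F$ on $O\cap\Omega$. Its contribution is $O(\|F\|^2_{H^{r-2\ell}})$ by Plancherel's theorem and
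$$\int_0^1\delta^{2L-2r}|\xi|^{2L-4\ell}|\hat\psi(\delta\xi)|^2\,\frac{d\delta}\delta\lesssim\langle\xi\rangle^{2r-4\ell}.\qquad∎$$

### 3.2. Fourier decay and harmonic exponentials

**Lemma 3.3.** *Assume the hypothesis of Theorem 2.1(i) at $x_0$, with $O$ small. Alternatively, assume that $\Omega$ is convex of finite type and $V(\delta)=O(\delta^{2\gamma})$, or that $x_0\in\Omega$. Then*
$$\Big|\int_\Omega a\,e^{i\xi\cdot x}\,dx\Big|\lesssim|\xi|^{-2\gamma}. \tag{3.3}$$

*Proof.* Only $x_0\in\Gamma$ and large $\xi=|\xi|\omega$ need attention. We first show that, for each $b\in C_c^\infty(O)$,
$$\Big|\int_\Gamma b\,e^{i\xi\cdot x}\,dS\Big|\le C_b|\xi|^{1-2\gamma}. \tag{3.4}$$
With $\kappa$ nonzero curvatures, Littman's theorem [11] bounds the integral by $C_b|\xi|^{-\kappa/2}$, which is (3.4).

For convex surfaces of finite type, the theorem of Bruna, Nagel and Wainger [5] bounds it by $C_b$ times the area of the two caps $\Gamma\cap\{t_{\pm\omega}<\delta\}$, where $\delta=1/|\xi|$. For small $\delta$, each cap is a graph of bounded slope over its flat base, and the solid cap contains a cone of height $\delta$ over that base. The area is therefore $O(V(\delta)/\delta)$, and (3.4) follows.

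Finally, the divergence theorem gives
$$i|\xi|\int_\Omega a\,e^{i\xi\cdot x}dx=\int_\Gamma a\,(\omega\cdot\boldsymbol n)\,e^{i\xi\cdot x}dS-\int_\Omega(\omega\cdot\nabla a)\,e^{i\xi\cdot x}dx.$$
Iterating at least $2\gamma$ times and using (3.4) proves (3.3). ∎

For the lower bounds we use the classical harmonic exponentials
$$W_{\omega,\xi}(x)=\exp\big(-|\xi|\,t_\omega(x)+i\xi\cdot x\big),\qquad|\omega|=1,\quad\xi\perp\omega.$$
We also use the interior ball condition: for some $R>0$, every point of $\overline\Omega$ lies in the closure of a ball of radius $R$ contained in $\Omega$.

**Lemma 3.4.** *Uniformly in $\omega$ and $\xi$, we have $\|W_{\omega,\xi}\|_{\mathcal B^s(\Omega)}\lesssim\langle\xi\rangle^s$. For $|\xi|\ge1$ and $r\ge0$,*
$$\|W_{\omega,\xi}\|_{H^r(\Omega)}\gtrsim|\xi|^r\|W_{\omega,\xi}\|,\qquad\|W_{\omega,\xi}\|^2\gtrsim\big|\Omega\cap\{t_\omega<|\xi|^{-1}\}\big|\gtrsim|\xi|^{-(d+1)/2}.$$

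*Proof.* Write $W=W_{\omega,\xi}$. Let $\chi$ be a Schwartz function on $\mathbb R$ with $\chi(t)=e^{-t}$ for $t\ge0$. On $\Omega$,
$$W(x)=\int_{\mathbb R}\hat\chi(b)\,e^{ib|\xi|t_\omega(x)+i\xi\cdot x}\,db. \tag{3.5}$$
Multiplying by a fixed cutoff shows that $\|e^{i\eta\cdot x}\|_{\mathcal B^s(\Omega)}\lesssim\langle\eta\rangle^s$. This gives the first claim.

For integers $j\geq0$ we have $\|W\|_{H^j}\asymp|\xi|^j\|W\|$. Choose $j>r$ and interpolate $H^j$ between $H^r$ and $H^{j+1}$ to obtain the second claim.

Lastly, $|W|\ge e^{-1}$ on the cap $\{t_\omega<|\xi|^{-1}\}$. An interior ball at a point where $t_\omega=0$ gives the lower bound for its volume. ∎

### 3.3. Proof of Theorem 2.1

Assume (3.3). Take $\ell=2$, $r=s+\gamma$ and an even $L>\max(r,\,2\gamma+2)$. Extend $u$ to an element of $\mathcal B^s(\mathbb R^d)$.

Since $|\xi-\eta|\ge\max(|\xi|,|\eta|)\sin\alpha$, the bound (3.1) implies
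$$|q(\xi,\eta)|\,|\xi-\eta|^{-2\gamma}\lesssim|\xi|^{L-\gamma}|\eta|^{L-\gamma}.$$
For $U=\psi_\delta*u$, it follows from (3.3) that
$$Q(U)=\Big|\iint q(\xi,\eta)\,\hat U(\xi)\overline{\hat U(\eta)}\int_\Omega a\,e^{i(\xi-\eta)\cdot x}dx\,d\xi\,d\eta\Big|\lesssim\Big(\int|\xi|^{L-\gamma}|\hat\psi(\delta\xi)|\,|\hat u(\xi)|\,d\xi\Big)^2.$$
Minkowski's inequality now gives
$$\Big(\int_0^\infty\delta^{2L-2r}Q(\psi_\delta*u)\frac{d\delta}\delta\Big)^{1/2}\lesssim\int|\xi|^{L-\gamma}|\xi|^{r-L}|\hat u|\,d\xi=\int|\xi|^s|\hat u|\,d\xi.$$
Lemma 3.2 with $\tau=\delta_0$ proves the local estimate, and a finite covering of $\overline\Omega$ proves the global one. By Lemma 3.3, this establishes (i) and the sufficiency in (iii).

Conversely, suppose that (2.4) holds for harmonic functions. Testing it on $W_{\omega,\xi}$ with $|\xi|=1/\delta$ and using Lemma 3.4, we get
$$\delta^{(d+1)/2}\lesssim V(\delta)\lesssim\delta^{2\gamma}\qquad(0<\delta\le1).$$
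This proves (ii) and the necessity in (iii). ∎

## 4. Linear approximation

In this section, we determine the order of the widths and then obtain explicit constants on the ball.

### 4.1. Proof of Theorem 2.2

Let $\gamma=(d+1)/4$ in the first case and $\gamma=1/2$ in the second, and put $r=s+\gamma$. The asserted rate is $N^{-r/(d-1)}$.

*Upper bound.* A biharmonic function $u\in H^2(\Omega)$ with clamped data $(g,h)$ satisfies
$$\|u\|\lesssim\|g\|_{H^{-1/2}(\Gamma)}+\|h\|_{H^{-3/2}(\Gamma)}. \tag{4.1}$$
To see this, solve $\Delta^2v=u$ with $v\in H_0^2(\Omega)$. Then $\|v\|_{H^4}\lesssim\|u\|$ by elliptic regularity [9, Chapter 2]. Green's formula gives $\|u\|^2=(g,\partial_{\boldsymbol n}\Delta v)_\Gamma-(h,\Delta v)_\Gamma$, and the trace theorem gives (4.1).

Let $u\in\mathcal U^s(\Omega)$. By Theorem 2.1(i), with $\kappa=d-1$ or $\kappa=0$, its data are bounded in $H^{r-1/2}(\Gamma)\times H^{r-3/2}(\Gamma)$. Project both onto the first $N$ Laplace–Beltrami eigenfunctions of $\Gamma$, and let $u_N$ be the biharmonic function with the projected data. Weyl's law and (4.1) give $\|u-u_N\|\lesssim N^{-r/(d-1)}$. The functions $u_N$ lie in a fixed space of dimension $2N$.

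*Lower bound.* We average over exponentials, in the spirit of the lower bound in [3]. In the first case, let $\omega$ be uniform on the sphere. In the second, fix $\omega$ as the outward normal of the flat piece. Given $\omega$ and $\Lambda\ge1$, let $\xi$ be uniform in $\{\xi\perp\omega:\Lambda\le|\xi|\le2\Lambda\}$, and put $W=W_{\omega,\xi}$. In both cases, Lemma 3.4 gives
$$\|W\|_{\mathcal B^s(\Omega)}\lesssim\Lambda^s,\qquad\|W\|^2\gtrsim\Lambda^{-2\gamma}.$$

For $v\in L^2(\Omega)$, let $\tilde v(\xi,t)=\int_{\Omega\cap\{t_\omega=t\}}v\,e^{-i\xi\cdot x}\,dS$. By the Cauchy–Schwarz inequality,
$$|(v,W)|^2\le\Lambda^{-1}\int_0^\infty e^{-\Lambda t}|\tilde v(\xi,t)|^2\,dt.$$
Plancherel's theorem on $\omega^\perp$ then gives
$$\mathbb E_\xi|(v,W)|^2\lesssim\Lambda^{-d}\int_\Omega e^{-\Lambda t_\omega}|v|^2\,dx.$$

Each $x\in\Omega$ lies in the closure of an interior ball with center $z$ and radius $R$. Writing $x-z=|x-z|\nu$ with $|\nu|=1$, we have
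$$t_\omega(x)\ge R-\omega\cdot(x-z)\ge R\big(1-(\omega\cdot\nu)_+\big).$$
Hence, for uniform $\omega$, $\mathbb E_\omega e^{-\Lambda t_\omega(x)}\lesssim\Lambda^{-(d-1)/2}$ uniformly in $x$. In both cases, therefore,
$$\mathbb E|(v,W)|^2\lesssim\Lambda^{1-d-2\gamma}\|v\|^2.$$
Summing over an orthonormal basis of a space $Y$ of dimension at most $N$ yields
$$\mathbb E\operatorname{dist}(W,Y)^2\ge\Lambda^{-2\gamma}\big(c-CN\Lambda^{1-d}\big).$$
Take $\Lambda$ to be a large multiple of $N^{1/(d-1)}$. Then $d_N\gtrsim\Lambda^{-s-\gamma}$, as required. Convexity was not used in this part. ∎

### 4.2. Proof of Theorem 2.3

Let $c_j$ be the mean of $|w_j|^2$ over the unit sphere. By orthogonality, the mean of $|w|^2$ over the sphere of radius $\sqrt y<1$ is $S(y)=\sum_jc_jy^j$.

The projection of a uniform point of $S^{d-1}$ onto any two-dimensional subspace has the form $\sqrt T(\cos\phi,\sin\phi)$, where $\phi$ is uniform and independent of $T$. For $d=2$ we have $T=1$. For $d\ge3$, the variable $T$ has density $(d/2-1)(1-t)^{d/2-2}$ on $(0,1)$. In both cases $\mathbb ET^j=j!/(d/2)_j$, where $(\cdot)_j$ is the rising factorial.

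Write $|w|^2$ as a double integral against $\mu$ and $\bar\mu$. For each pair $(\vartheta,\vartheta')$, project onto a plane containing $\omega_\vartheta$ and $\omega_{\vartheta'}$, and let $\alpha$ be their angle. We obtain $S(y)=\mathbb E\,A(yT)$, where
$$A(y)=\iint\frac1{2\pi}\int_0^{2\pi}F_\vartheta(\sqrt y\cos\phi)\,\overline{F_{\vartheta'}(\sqrt y\cos(\phi-\alpha))}\,d\phi\,d\mu(\vartheta)\,d\bar\mu(\vartheta').$$
In particular, $|A|\le\|\mu\|^2$.

The series
$$A_0(y)=\sum_j\frac{(d/2)_j}{j!}\,c_j\,y^j$$
converges on $[0,1)$ and also satisfies $S(y)=\mathbb E\,A_0(yT)$. We claim that $A=A_0$ almost everywhere. This is immediate for $d=2$. For $d\ge3$,
$$\int_0^y(y-t)^{d/2-2}(A-A_0)(t)\,dt=0\qquad(0<y<1).$$
Convolving once more with $y^{d/2-2}$ turns the kernel into a multiple of $(y-t)^{d-3}$. Differentiating $d-2$ times proves the claim.

Thus $A_0\le\|\mu\|^2$ on $[0,1)$. Letting $y\uparrow1$ and using $c_j=(1+2j/d)\|w_j\|_*^2$ gives the first inequality in (2.5). Its weights increase with $j$ and satisfy
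$$\binom{j+d/2}j^2=\prod_{i=1}^j\Big(1+\frac d{2i}\Big)^2\ge\prod_{i=1}^j\Big(1+\frac di\Big)=\binom{j+d}d.$$
Every degree omitted by $T_N$ therefore has weight at least $\sqrt N$. This proves the second inequality.

Now let $u\in\mathcal B^2(\mathbb R^d)$ be biharmonic in $\mathbb B$. Almansi's decomposition is
$$u=v+|x|^2w,\qquad w(x)=\frac14\int_0^1t^{d/2-1}(\Delta u)(tx)\,dt.$$
Here $w$ is harmonic, and so is $v$, because $\Delta(|x|^2w)=2dw+4x\cdot\nabla w=\Delta u$.

Put $a_j=\int|\xi|^j|\hat u|\,d\xi$. Then $w$ is a superposition of plane waves of total mass at most $a_2/(2d)$. The Fourier series of $t^2$ on $[-1,1]$ has absolute coefficient sum one, so $|x|^2$ is such a superposition on $\mathbb B$ of mass $d$. Hence $v$ has mass at most $a_0+a_2/2$. By (2.5),
$$\|u-T_Nv-|x|^2T_Nw\|_*\le N^{-1/4}(a_0+a_2)=N^{-1/4}\|u\|_{\mathcal B^2(\mathbb R^d)}.$$
The approximant lies in a fixed space of dimension at most $2N$. Taking the infimum over extensions completes the proof. ∎

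## 5. Coercivity and error bounds for MIM

A ReCU neuron whose kink meets $\Omega$ does not belong to $\mathcal B^4(\Omega)$. To obtain the sharp exponent, we estimate the null form directly on pairs of neurons.

### 5.1. An interpolation inequality for networks

**Lemma 5.1.** *Let $\Omega$ be strongly convex and $p=(d+14)/4$. If $\|\varphi\|_{\mathcal K}\le B$, then*
$$\|\varphi\|_{H^2(\Omega)}\lesssim\|\Delta\varphi\|+\|\varphi\|^{1-2/p}B^{2/p}.$$

*Proof.* We first show that, uniformly over hyperplanes $H$ and nonzero vectors $\eta$ parallel to $H$,
$$\Big|\int_{\Omega\cap H}a\,e^{i\eta\cdot x}\,dS\Big|\lesssim|\eta|^{-d/2}. \tag{5.1}$$
For $d=2$, integrate by parts on an interval.

For $d\ge3$, write $\Omega=\{\rho<0\}$, where $\rho$ is smooth, $\nabla^2\rho\ge cI$, and all derivatives of $\rho$ of order at least two are bounded. Such a function is obtained from the squared gauge of $\Omega$ by smoothing near its vertex. If $H$ meets $\Omega$, then $\rho|_H$ has a minimum $-b^2$ at a point $x_H$, with $0<b\lesssim1$.

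The functions $y\mapsto b^{-2}\rho(x_H+by)$ on $\mathbb R^{d-1}$ have minimum $-1$ at the origin, Hessian at least $cI$, and uniformly bounded derivatives of each order at least two. The rescaled sections are therefore uniformly bounded and uniformly smooth, with curvatures bounded below. The constant in the stationary phase estimate depends only on such bounds [17, Chapter VIII]. Thus (3.3), in dimension $d-1$, holds uniformly for these sections with exponent $d/2$. Scaling back gives $b^{d-1}(b|\eta|)^{-d/2}\lesssim|\eta|^{-d/2}$, which proves (5.1).

Now take $\ell=1$ and an even $L\ge4+d/2$. Extend $\varphi$ to $\mathbb R^d$ by its integral representation. We may normalize $|\omega|=1$ in that representation without increasing the mass.

For $\psi\in\mathcal S$, let $\psi^\omega(z)$ be the integral of $\psi$ over $\{\omega\cdot x=z\}$. The mollified neuron $\psi_\delta*\sigma_3(\omega\cdot x+t)$ is a ridge function $F(\omega\cdot x)$, and
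$$G(z):=F^{(L)}(z)=6\,\delta^{3-L}(\psi^\omega)^{(L-4)}\big((z+t)/\delta\big).$$
Since $L-4\ge d/2$, we have uniformly in $\omega$ and $t$
$$\|G\|_{L^1(\mathbb R)}\lesssim\delta^{4-L},\qquad\int_{\mathbb R}|\hat G(\nu)|\,|\nu|^{-d/2}\,d\nu\lesssim\delta^{3-L+d/2}.$$

For two mollified neurons $U_i=F_i(\omega_i\cdot x)$ whose directions make an angle $\alpha$,
$$q[U_1,U_2]=q(\omega_1,\omega_2)\,G_1(\omega_1\cdot x)\,G_2(\omega_2\cdot x).$$
This vanishes if $\sin\alpha=0$. Otherwise, expand $G_1$ by Fourier inversion and integrate first over the slices $\{\omega_2\cdot x=z\}$. The component of $\nu\omega_1$ along a slice has length $|\nu|\sin\alpha$. By (3.1) and (5.1),
$$\Big|\int_\Omega a\,q[U_1,U_2]\,dx\Big|\lesssim(\sin\alpha)^{L-2-d/2}\,\delta^{7+d/2-2L}\le\delta^{2p-2L}.$$
Integrating over both neurons gives $Q(\psi_\delta*\varphi)\lesssim B^2\delta^{2p-2L}$.

Lemma 3.2 with $r=2$ and a finite covering now show that, for all sufficiently small $\tau$,
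$$\|\varphi\|_{H^2(\Omega)}\lesssim\|\Delta\varphi\|+\tau^{-2}\|\varphi\|+\tau^{p-2}B.$$
Since $\|\varphi\|\lesssim B$, for $\varphi\neq0$ we may choose $\tau=c(\|\varphi\|/B)^{1/p}$. ∎

### 5.2. Proof of Theorem 2.4

*Part (i).* Put $\varepsilon=\mathfrak B(\boldsymbol u)^{1/2}$ and $X=\|\varphi_1\|$. Then $\varepsilon\lesssim B$, $\|\Delta\varphi_1\|\le\varepsilon$ and $\|\Delta\varphi_0\|\le X+\varepsilon$. Friedrichs' inequality and integration by parts give
$$\|\varphi_0\|_{H^1}^2\lesssim\|\nabla\varphi_0\|^2+\|\varphi_0\|_\Gamma^2\lesssim\|\Delta\varphi_0\|\,\|\varphi_0\|+\varepsilon^2.$$
Hence $\|\boldsymbol u\|_Z\lesssim X+\varepsilon$, and it remains to estimate $X$.

As in [2], we use Green's formula:
$$X^2=(\varphi_1-\Delta\varphi_0,\varphi_1)+(\varphi_0,\Delta\varphi_1)+(\partial_{\boldsymbol n}\varphi_0,\varphi_1)_\Gamma-(\varphi_0,\partial_{\boldsymbol n}\varphi_1)_\Gamma.$$
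The trace inequality $\|v\|_\Gamma^2\lesssim\|v\|\,\|v\|_{H^1}$ and interpolation imply
$$\|\varphi_1\|_\Gamma+\|\partial_{\boldsymbol n}\varphi_1\|_\Gamma\lesssim X^{1/4}\|\varphi_1\|_{H^2}^{3/4}.$$
Applying Lemma 5.1 to $\varphi_1$, we obtain
$$X^2\lesssim\varepsilon(X+\varepsilon)+\varepsilon\,X^{1-3/(2p)}B^{3/(2p)}.$$
Thus either $X\lesssim\varepsilon$ or $X\lesssim\varepsilon^{2p/(2p+3)}B^{3/(2p+3)}$. Since $2p/(2p+3)=\theta$ and $\varepsilon\lesssim B$, part (i) follows.

*Part (ii)* is proved in Appendix A.

*Part (iii).* Put $\boldsymbol u^*=(u^*,\Delta u^*)$, so that $\mathcal L(\boldsymbol u)=\mathfrak B(\boldsymbol u-\boldsymbol u^*)$. By (2.2), both components of $\boldsymbol u^*$ have $\mathcal K$-norm at most $B$. By (2.3), there is a deterministic $\boldsymbol v\in\mathcal F_m(B)^2$ with $\mathcal L(\boldsymbol v)\lesssim B^2/m$.

We use the following consequence of [16, Theorem 1]. Suppose that a class of real functions is bounded by $A$ and has worst-case Rademacher complexity $R_n$. Then, for $y\geq 1$, with probability at least $1-e^{-y}$, every $v$ in the class satisfies
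$$\mathbb Ev^2\le\frac2n\sum_{j=1}^nv(X_j)^2+C\Big(R_n^2\log^3n+\frac{A^2y}n\Big).$$

Each of the four residuals in $\mathcal L$ is a superposition, of mass at most $4B$, of neurons, their Laplacians or their normal derivatives. These families are bounded and depend Lipschitz continuously on $(\omega,t)$ in the supremum norm. Dudley's entropy bound gives them complexity $O(n^{-1/2})$, and this bound is preserved under absolutely convex hulls. Hence $A\lesssim B$ and $R_n\lesssim Bn^{-1/2}$.

Integrating the tail bound and using $\mathcal L_n(\boldsymbol u_{m,n})\le\mathcal L_n(\boldsymbol v)$, we find
$$\mathbb E\mathcal L(\boldsymbol u_{m,n})\le2\mathcal L(\boldsymbol v)+CB^2\,\frac{\log^3n}n\lesssim B^2\Big(\frac1m+\frac{\log^3n}n\Big).$$
Part (i), applied to $\boldsymbol u_{m,n}-\boldsymbol u^*$, and Jensen's inequality finish the proof. ∎

## 6. Conclusion

On a strongly convex domain, the assumption that a biharmonic function is a spectral Barron function carries exactly $(d+1)/4$ additional Sobolev derivatives. This restricts the admissible boundary data and gives linear methods a rate of at least $N^{-1/4}$ in every dimension. The same mechanism makes the MIM loss almost linearly coercive in high dimensions.

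Only Theorem 2.3 has constants independent of $d$; the other theorems determine exponents. The width bounds concern a fixed source. Theorem 2.4(ii) shows that the coercivity exponent is optimal, but we do not claim that the resulting rates in $m$ and $n$ are optimal for fixed $d$.

## Appendix A. Proof of Theorem 2.4(ii)

We construct a biharmonic function whose Laplacian is large compared with its clamped data.

Place the origin at a point where an enclosing sphere touches $\Gamma$, and rotate so that $\overline\Omega\subset\{x_d\ge c|x|^2\}$. Near $0$, write $\Gamma$ as $x_d=\Phi(x_1,x'')$, where $x''=(x_2,\dots,x_{d-1})$. After a further rotation, $\nabla^2\Phi(0)$ is diagonal. Let $\Psi(x'')$ be the cubic Taylor polynomial of $\Phi(0,\cdot)$, with $\Psi=0$ if $d=2$. For $J=d+1$ and small $\delta>0$, define
$$z=\delta+x_d+ix_1,\qquad u=(x_d-\Psi)\,z^{-J}+\frac{z^{1-J}}{J-1}.$$
On $\overline\Omega$ we have $|z|\gtrsim\delta+|x_1|+|x|^2$.

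*Interior size.* Direct computation gives
$$\Delta u=-2Jz^{-J-1}-(\Delta\Psi)\,z^{-J}.$$
Since $\Delta\Psi$ is affine in $x''$, we have $\Delta^2u=0$. By the interior ball condition, $\Omega\cap\{|x_1|<\delta,\ x_d<\delta\}$ has volume at least $c\delta^{(d+2)/2}$. On this set $|\Delta u|\gtrsim\delta^{-J-1}$. Therefore
$$\|\Delta u\|^2\gtrsim\delta^{-2J-1+d/2}. \tag{A.1}$$

*Boundary size.* Because $\nabla^2\Phi(0)$ is diagonal, on $\Gamma$ near $0$ we have
$$x_d-\Psi=O\big(x_1^2+|x_1||x''|^2+|x''|^4\big)=O(|z|^2).$$
It follows that
$$\nabla u=-(\nabla\Psi+ie_1)\,z^{-J}+O(|z|^{1-J}).$$
The normal is parallel to $\nabla\Phi-e_d$, and
$$(\nabla\Phi-e_d)\cdot(\nabla\Psi+ie_1)=O(|x|^2+|x_1|)=O(|z|).$$
Thus $|u|+|\partial_{\boldsymbol n}u|\lesssim|z|^{1-J}$ on $\Gamma$ near $0$. Elsewhere on $\Gamma$, both functions are bounded uniformly in $\delta$. Hence
$$\|u\|_\Gamma^2+\|\partial_{\boldsymbol n}u\|_\Gamma^2\lesssim1+\int_{\mathbb R^{d-1}}(\delta+|x_1|+|x''|^2)^{2-2J}\,dx_1\,dx''\lesssim\delta^{2-2J+d/2}. \tag{A.2}$$

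*Network norms.* For $j\ge1$,
$$z^{-j}=\frac1{(j-1)!}\int_0^\infty\nu^{j-1}e^{-\nu\delta}e^{-\nu(x_d+ix_1)}\,d\nu.$$
Lemma 3.4 gives $\|z^{-j}\|_{\mathcal B^4(\Omega)}\lesssim\delta^{-j-4}$. Multiplication by a fixed polynomial is bounded on $\mathcal B^4(\Omega)$. By (2.2), both $u$ and $(\Delta\Psi)z^{-J}$ therefore have $\mathcal K$-norm $O(\delta^{-J-4})$.

For the remaining term of $\Delta u$, insert (3.5) into the last integral to obtain
$$z^{-J-1}=\int_{\mathbb R}\hat\chi(b)\,\big(\delta+i(x_1-bx_d)\big)^{-J-1}\,db.$$
The second factor is a ridge function, whose $\mathcal K$-norm is $O(\langle b\rangle^3\delta^{-J-4})$ by (2.2). Altogether,
$$\|u\|_{\mathcal K}+\|\Delta u\|_{\mathcal K}\lesssim\delta^{-J-4}. \tag{A.3}$$

By (A.1)–(A.3), for a small fixed $c>0$, either the real or the imaginary part $\boldsymbol u_\delta$ of $c\,\delta^{J+4}(u,\Delta u)$ has components of $\mathcal K$-norm at most one and satisfies
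$$\|\boldsymbol u_\delta\|_Z^2\gtrsim\delta^{(d+14)/2},\qquad\mathfrak B(\boldsymbol u_\delta)\lesssim\delta^{(d+20)/2}.$$
By (2.3), an estimate that holds on $\mathcal F_m(1)^2$ uniformly in $m$ also holds for $\boldsymbol u_\delta$. Letting $\delta\to0$ gives $\theta'\le(d+14)/(d+20)$. ∎
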